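# Identification and Balancing Weights for Pattern Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern graph specifies the patterns from which each missing pattern borrows the distribution of its unobserved variables. Existing theory requires the graph to be acyclic. This leaves out non-monotone missingness at random, under which every incomplete pattern borrows from every other. We determine which cycles can be allowed. When parent patterns are pooled, a graph identifies the full law for all patterns and all positive contingency tables if and only if each of its strongly connected components is a clique or a star. When parents are mixed with arbitrary prescribed coefficients, the condition is that each component has at most two patterns. For every other graph, suitable patterns leave the law of the study variables unidentified on an open set of observed laws. The positive result for pooled parents extends to continuous variables, and it yields unique balancing weights and an efficient estimator.

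## 1 Introduction

An analysis of incomplete data needs an assumption that links what is missing to what is seen. The usual choice is missing at random (MAR; Rubin, 1976). Pattern-mixture models (Little, 1993) provide missing-not-at-random alternatives by matching conditional distributions across missing patterns. Chen (2022) encoded such assumptions in a directed acyclic graph, in which each pattern borrows from the pooled population of its parents. Dong, Wong and Chan (2025) allowed the parents to be mixed with any identifiable coefficients, and constructed balancing weights one pattern at a time. Later work treats tree graphs (Suen and Chen, 2026) and fractional imputation (Cho, Kim and Berg, 2026), and describes pattern graphs as sequential convex programs (Simas, Wallin and Xiong, 2026). All of these arguments process a pattern after its parents.

Borrowing can also be mutual. MAR says that the missing variables of pattern $r$ have the same conditional distribution as in all other patterns combined, so its graph is complete. For monotone patterns this reduces to an acyclic graph (Molenberghs et al., 1998). For general patterns on a finite sample space, existence and uniqueness come from the likelihood argument of Gill, van der Laan and Robins (1997). Sadinle and Reiter (2018) combine MAR with other assumptions over blocks of variables. Thus identification is known for acyclic graphs and for the complete graph. To our knowledge, it has not been asked which other graphs identify.

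In this paper, we answer that question. For pooled parents, the admissible strongly connected components are exactly the cliques and the stars, and they may be attached to the rest of the graph in any way. For the general mixtures of Dong, Wong and Chan (2025), only components of size one or two are admissible. The two kinds of model have the same identification theory on acyclic graphs, and cycles separate them. We also give a sharp bound on the odds under which every graph identifies, and we extend sequential balancing to all clique–star graphs.

Uniqueness is proved by exhibiting a monotone map, a classical route to global univalence (Gale and Nikaidô, 1965). The new point is that suitable coordinates exist for cliques and stars, even when the map is not a gradient. The converse shows that any other component can amplify a perturbation around a loop of cells. The paper is theoretical and contains no numerical study.

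## 2 Missing data assumptions

### 2.1 Preliminaries

We follow the notation of Dong, Wong and Chan (2025). The study variables are $L=(L_{(1)},\dots,L_{(d)})$. The missing pattern $R$ takes values in $\mathcal R\subseteq\{0,1\}^d$, which contains the complete-case pattern $1_d$. Pattern $r$ observes $L^{[r]}$ and misses $L^{[\bar r]}$. The *full law* is that of $(L,R)$, and the *observed law* is that of $(L^{[R]},R)$.

A *table* is a product sample space in which each variable has finitely many levels, possibly one. An observed law on a table is *positive* if
$$f_r(l^{[r]})=P(L^{[r]}=l^{[r]},R=r)>0\quad\text{for all } r \text{ and } l^{[r]}.$$
A full law is *compatible* if it satisfies the model under discussion and induces the given observed law. We write $\rho(\cdot)$ for the spectral radius.

### 2.2 Pattern graphs with cycles

A *rooted pattern graph* $G$ is a directed graph on $\mathcal R$ without self-loops, in which $1_d$ has no parent and every pattern can be reached from $1_d$. Cycles are allowed, and a parent need not observe the variables of its child. We consider two models.

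**Pooled parents.** For each $r\ne1_d$,
$$P(R=r\mid L)=O^r(L^{[r]})\,P(R\in\mathsf{Pa}(r)\mid L).\tag{1}$$
Equivalently, $p(l^{[\bar r]}\mid l^{[r]},R=r)=p(l^{[\bar r]}\mid l^{[r]},R\in\mathsf{Pa}(r))$. This is the restriction of Chen (2022), called Type 1 by Dong, Wong and Chan (2025). The choice $\mathsf{Pa}(r)=\mathcal R\setminus\{r\}$ is MAR.

**Prescribed mixtures.** For each $r\neq1_d$,
$$p(l^{[\bar r]}\mid l^{[r]},R=r)=\sum_{s\in\mathsf{Pa}(r)}C^{s,r}(l^{[r]})\,p(l^{[\bar r]}\mid l^{[r]},R=s).\tag{2}$$
The coefficients are positive, sum to one, and are known or determined by the observed law. Types 2 and 3 of Dong, Wong and Chan (2025) are examples that are constant in $l^{[r]}$.

Put $Q^r(l)=P(R=r\mid l)/P(R=1_d\mid l)$. Model (1) reads
$$Q^{1_d}=1,\qquad Q^r=O^r\sum_{s\in\mathsf{Pa}(r)}Q^s.\tag{3}$$
With cycles, (3) is a simultaneous linear system. On general sample spaces we impose the usual overlap condition. It holds automatically for positive observed laws on a table.

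**Assumption 2.1.** The functions $O^r$ are bounded away from $0$ and $\infty$, and $P(R=1_d\mid L)$ is bounded away from $0$.

A *component* is a strongly connected component of $G$ with $1_d$ removed. We distinguish three properties of a component.

- It is a *clique* if all edges between its members are present in both directions. A single pattern is a clique.
- It is a *star* if it has at least three members and its internal edges are exactly those between one centre and each other member, in both directions.
- It is *separated* if each member misses some variable that all the other members observe.

The first two properties concern the graph and put no restriction on edges entering or leaving the component. The third concerns the patterns. It holds, for example, when each member misses exactly one variable.

### 2.3 Identification

Cycles never make either model testable on positive tables.

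**Theorem 2.2.** For every rooted pattern graph and every positive observed law on a table, each of the models (1) and (2) has a compatible full law.

Uniqueness depends on the graph. The next two theorems are our main results.

**Theorem 2.3.** Consider the pooled model (1).

(a) Suppose that every component of $G$ is a clique or a star. On any sample space, two full laws that satisfy (1) and Assumption 2.1 and have the same observed law are equal.

(b) Suppose that some separated component is neither a clique nor a star. Then there is a table with a nonempty open set of positive observed laws, each of which has two compatible full laws with different laws of $L$.

**Theorem 2.4.** Consider the mixture model (2).

(a) If every component of $G$ has at most two patterns, then every positive observed law on a table has exactly one compatible full law, whatever the coefficients.

(b) If some separated component has at least three patterns, then the conclusion of Theorem 2.3(b) holds for some fixed coefficients $C^{s,r}(l^{[r]})$.

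The non-source vertices of any graph can be labelled by patterns that each miss one variable. Hence the conditions in parts (a) are necessary and sufficient for a graph to identify under every labelling. In Theorem 2.4 this refers to identification for all coefficients.

As an example, take $\mathcal R=\{111,011,101,110\}$ and start from the MAR graph, which identifies. Deleting the edge $011\to101$ destroys identification. Deleting the reverse edge as well restores it, because the component becomes a star. The directed cycle $011\to101\to110\to011$ does not identify, however it is attached to $111$.

Non-identification requires sufficiently large odds. Let $A$ be the matrix indexed by the incomplete patterns, with $A_{rs}=1$ if $s\to r$ and $A_{rs}=0$ otherwise. The *gain* of a full law satisfying (1) on a table is
$$\gamma=\rho\big\{\operatorname{diag}(\max_l O^r(l^{[r]}))\,A\big\}.$$

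**Theorem 2.5.** (a) For any rooted pattern graph and positive observed law, a compatible full law with $\gamma<1$ is the only compatible full law.

(b) In the setting of Theorem 2.3(b), for every $\delta>0$ there is a positive observed law with two compatible full laws, one of which has $\gamma\le1+\delta$.

*Remark.* Separation cannot simply be dropped from Theorem 2.3(b). Suppose that within each component the patterns observe disjoint sets of variables. Their odds then attain their maxima at a common point, so $\gamma<1$ by Lemma E.1. A directed cycle on $100,010,001$ therefore identifies.

*Remark.* We do not classify non-separated components pattern by pattern. Our counterexamples are large tables with small complete-case probabilities at some points. Those for Theorem 2.4(b) use coefficients that may vary with $l^{[r]}$, and the exact class for constant coefficients remains open.

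## 3 The proposed method

In Sections 3 and 4 we assume model (1) and that every component is a clique or a star. The parameter $\theta_0\in\mathbb R^q$ is the unique root of $\mathbb E\{\psi_\theta(L)\}=0$. We observe $N$ independent copies of $(L^{[R]},R)$, with empirical average $\mathbb P_N$. Sums over $r$ exclude $1_d$.

### 3.1 Obstacles to local and sequential estimation

Local estimation of $O^r$ compares $L^{[r]}$ between pattern $r$ and its parents. Every cycle contains a parent that does not observe all of its child's variables, so this comparison is unavailable. Sequential balancing compares pattern $r$ with reweighted complete cases, but it needs $Q^s$ for all parents first. We therefore balance all patterns of a component together.

### 3.2 Joint estimation using balancing weights

The link function is chosen according to the position of the pattern in the graph:
$$a^r=\begin{cases}\log O^r,& r\text{ is alone in its component, or is a leaf of a star},\\ -1/O^r,& r\text{ is the centre of a star},\\ \log\{O^r/(1+O^r)\},& r\text{ is in a clique of size at least two}.\end{cases}\tag{4}$$
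Let $\Omega$ be the set of vectors $a=(a^r)$ for which (3) has a positive solution. Denote that solution by $Q(a)=(Q^r(a))_{r\neq 1_d}$, and let $J(a)=\partial Q/\partial a$.

Choose basis functions $\Phi^r(l^{[r]})$ and put $\hat a^r=\Phi^{r\intercal}\hat\alpha^{[r]}$. We require $\hat a(L_i)\in\Omega$ at every complete case, together with the balancing conditions
$$\mathbb P_N\Big[\big\{\mathsf 1_{R=1_d}\,Q^r(\hat a(L))-\mathsf 1_{R=r}\big\}\Phi^r(L^{[r]})\Big]=0,\qquad r\ne1_d.\tag{5}$$

> **Algorithm 1 (Joint balancing).**
> **Step 1.** Order the components so that all edges between them point forward.
> **Step 2.** For each component in turn, solve (5) jointly for its patterns, using the fitted $Q^s$ of earlier components.
> **Output.** Set $\hat w=1+\sum_rQ^r(\hat a)$, and let $\hat\theta_N$ solve $\mathbb P_N\{\mathsf 1_{R=1_d}\hat w(L)\psi_\theta(L)\}=0$.

On an acyclic graph this is the unpenalized sequential method of Dong, Wong and Chan (2025). On the complete graph it is a weighting method for non-monotone MAR, the setting of Sun and Tchetgen Tchetgen (2018).

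The diagonal blocks of $J$ need not be symmetric. This already happens for a clique whose members have different outside parents. So (5) is in general not the gradient of a tailored loss in the sense of Zhao (2019). The following property takes the place of convexity.

**Theorem 3.1.** The set $\Omega$ is open and convex. For each compact convex $\mathcal K\subset\Omega$, there are a positive diagonal matrix $\Lambda$ and $c>0$ such that
$$h^\intercal\Lambda J(a)h\ge c\|h\|^2,\qquad (a-\tilde a)^\intercal\Lambda\{Q(a)-Q(\tilde a)\}\ge c\|a-\tilde a\|^2\tag{6}$$
for all $a,\tilde a\in\mathcal K$ and all $h$. For every sample and every choice of bases, all solutions of (5) give the same weights.

## 4 Asymptotic properties

We assume that $\theta_0$ is interior to a compact parameter set, that $\psi_\theta$ and its derivative $\dot\psi_\theta$ are uniformly bounded and continuous in $\theta$, and that $D_{\theta_0}=\mathbb E\{\dot\psi_{\theta_0}(L)\}$ is nonsingular. Let $a(L)$ be the true value of (4), and write $J(L)=J(a(L))$.

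**Theorem 4.1.** Under Assumption 2.1, there are unique square-integrable functions $\zeta^r(L^{[r]})$ such that
$$\mathbb E\Big[\mathsf 1_{R=1_d}\sum_r\{\psi_{\theta_0}(L)-\zeta^r(L^{[r]})\}J_{rs}(L)\,\Big|\,L^{[s]}\Big]=0,\qquad s\ne1_d.\tag{7}$$
The semiparametric efficiency bound for $\theta_0$ is $D_{\theta_0}^{-1}V_{\theta_0}D_{\theta_0}^{-\intercal}$, where $V_{\theta_0}=\mathbb E(FF^\intercal)$ and
$$F=\mathsf 1_{R=1_d}\Big\{\psi_{\theta_0}+\sum_rQ^r(\psi_{\theta_0}-\zeta^r)\Big\}+\sum_r\mathsf 1_{R=r}\zeta^r.$$

**Assumption 4.2.** The following hold for each $r$.

**A.** The vector $\Phi^r$ has at most $K$ entries, $\sup\|\Phi^r\|^2=O(K)$, and $K^2=o(N)$. The eigenvalues of $\mathbb E(\Phi^r\Phi^{r\intercal})$ are bounded away from $0$ and $\infty$.

**B.** The function $\zeta^r$ is bounded. Linear combinations of $\Phi^r$ approximate $a^r$ and each entry of $\zeta^r$ with uniform error $o(N^{-1/4})$.

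For a positive table with indicator bases, this assumption is automatic.

**Theorem 4.3.** Under Assumptions 2.1 and 4.2, the weights and $\hat\theta_N$ exist with probability tending to one, and
$$N^{1/2}(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N\big(0,\,D_{\theta_0}^{-1}V_{\theta_0}D_{\theta_0}^{-\intercal}\big).$$

The estimator thus attains the bound without solving (7). All proofs are in the appendices.

## Appendix A. Proof of Theorem 2.2

**Proof sketch.** We write both models as one system of equations and apply Brouwer's theorem.

*A common form.* Work on a table, and put $m=f_{1_d}$ and $p_r(l)=P(L=l,R=r)$. Induction on the distance from $1_d$ shows that every compatible law has $p_r>0$. We introduce *nodes* $e$, each with a pattern $r(e)$. A *cell* of $e$ is a set of points with a common value of $l^{[r(e)]}$.

- In model (1), the nodes are the incomplete patterns, with the edges of $G$. Put $q_e=p_e$.
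- In model (2), the nodes are the edges $e=(s\to r)$ of $G$, with $r(e)=r$. The parents of $e$ are the edges entering $s$, or the source if $s=1_d$. Put $f_e=C^{s,r}f_r$ and $q_e(l)=f_e(l^{[r]})\,p(l^{[\bar r]}\mid l^{[r]},R=s)$.

From now on $A_{ee'}$ indicates that node $e'$ is a parent of node $e$, and $\beta_e$ indicates that the source is a parent of $e$. In both models, compatible laws correspond one-to-one, through $p_r=\sum_{r(e)=r}q_e$, to positive solutions of
$$q_e(l)=o_e(c)P_e(l)\ \ (l\in c),\qquad P_e=\beta_em+\sum_{e'}A_{ee'}q_{e'},\qquad\sum_{l\in c}q_e(l)=f_e(c),\tag{8}$$
where $c$ ranges over the cells of $e$. Necessarily $o_e(c)=f_e(c)/P_e(c)$, where $P_e(c)=\sum_{l\in c}P_e(l)$. We call the $o_e$ the odds. The system is homogeneous in $(m,f,q)$, so normalization can be left to the end.

*Proof.* We prove a stronger statement:

> **(Extension.)** If a set $Z$ of nodes contains all parent nodes of its members, then every positive solution of (8) on $Z$ extends to all nodes.

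Normalize the total mass of $m$ and the $f_e$ to one. Let $\alpha$ be the smallest entry of $m$, the $f_e$ and the given $q_e$. Let $d(e)\ge1$ be the distance of $e$ from the source. Consider the families $(q_e)_{e\notin Z}$ with margins $f_e$ and entries at least $\alpha^{d(e)+1}$. They form a compact convex set, which contains $q_e(l)=f_e(c)m(l)/m(c)$.

On this set $P_e(l)\ge\alpha^{d(e)}$ and $P_e(c)\le1$. The continuous update $q_e(l)\leftarrow f_e(c)P_e(l)/P_e(c)$ therefore maps the set into itself, and it has a fixed point. Taking $Z=\emptyset$ proves the theorem. ∎

## Appendix B. Proofs of Theorem 3.1 and the uniqueness statements

**Proof sketch.** One calculation shows that the diagonal block of $J$ for a star is positive definite. A clique is a star with a fictitious centre. Uniqueness follows by integrating (6).

*Proof of Theorem 3.1.* Fix a component $S$. Its *input* is the vector $b_r=\sum_{s\in\mathsf{Pa}(r)\setminus S}Q^s$, which is nonnegative and nonzero. Hold it fixed. A single pattern has $Q^r=e^{a^r}b_r$, with domain $\mathbb R$ and positive derivative.

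For a star with centre $0$ and leaves $i$, put $t=-a^0$ and $o_i=e^{a^i}$. Writing the indices as subscripts, (3) becomes
$$Q_i=o_i(b_i+Q_0),\qquad tQ_0=b_0+\sum_iQ_i.\tag{9}$$
Let $g_i=o_ib_i$ and $\Delta=t-\sum_io_i$. Then $\Delta Q_0=b_0+\sum_ig_i>0$. Hence a positive solution exists exactly on the open convex set $\{a^0+\sum_ie^{a^i}<0\}$.

Differentiate in the direction $h$, and put $x=h_0+\sum_io_ih_i$ and $y=\sum_ig_ih_i$. From (9),
$$\dot Q_i=Q_ih_i+o_i\dot Q_0,\qquad\Delta\dot Q_0=Q_0x+y.$$
By the Cauchy–Schwarz inequality, $y^2\le(\sum_ig_i)(\sum_ig_ih_i^2)\le\Delta Q_0\sum_iQ_ih_i^2$. Since $2|xy|\le Q_0x^2+y^2/Q_0$,
$$h_0\dot Q_0+\sum_ih_i\dot Q_i=\sum_iQ_ih_i^2+\frac{Q_0x^2+xy}{\Delta}\ \ge\ \frac12\Big(\sum_iQ_ih_i^2+\frac{Q_0x^2}{\Delta}\Big).\tag{10}$$
The right side is positive for $h\ne0$.

For a clique, put $Q_0=\sum_{i\in S}Q_i$ and $o_i=e^{a^i}=O^i/(1+O^i)$. Then (3) is (9) with $t=1$ and $b_0=0$. The domain is $\{\sum_ie^{a^i}<1\}$, and (10) applies with $h_0=0$.

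Thus $\Omega$ is a product of open convex sets. In the order of Algorithm 1, $J$ is block lower triangular. On $\mathcal K$ it is bounded, and its diagonal blocks have uniformly positive quadratic forms. Let $\Lambda$ equal $\varepsilon^k$ on the $k$th block, and rescale that block of $h$ by $\varepsilon^{k/2}$. In the rescaled variables the diagonal blocks of the form $h^\intercal\Lambda Jh$ are those of $J$, and block $(k,k')$ with $k>k'$ acquires the factor $\varepsilon^{(k-k')/2}$. A small $\varepsilon$ gives the first inequality in (6). Integration along a segment gives the second.

Let $\hat a$ and $\tilde a$ both solve (5), and let $\mathcal K$ be the convex hull of their values at the complete cases. Each $\hat a^r-\tilde a^r$ is in the span of $\Phi^r$, so
$$\mathbb P_N\big[\mathsf 1_{R=1_d}(\hat a-\tilde a)^\intercal\Lambda\{Q(\hat a)-Q(\tilde a)\}\big]=0.$$
By (6), $\hat a=\tilde a$ at every complete case. ∎

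*Proof of Theorem 2.3(a).* Under Assumption 2.1, the pairs $(O,Q)$ range over a compact set of positive solutions of (3). Hence the links $a(L)$ and $\tilde a(L)$ of the two laws lie in a compact convex $\mathcal K\subset\Omega$.

The two laws share the measure $P_1=P(L\in\cdot\,,R=1_d)$. The measures $Q^r(a)\,dP_1$ and $Q^r(\tilde a)\,dP_1$ have the same $L^{[r]}$-margin, and $a^r-\tilde a^r$ is a bounded function of $l^{[r]}$. Therefore
$$\int(a-\tilde a)^\intercal\Lambda\{Q(a)-Q(\tilde a)\}\,dP_1=0.$$
By (6), $a=\tilde a$ almost everywhere, and the laws coincide. ∎

*Proof of Theorem 2.4(a).* In model (2), the edges inside a nontrivial component of $G$ form one strongly connected set of nodes, and every other node lies on no cycle. Under the hypothesis, the components of the node graph are therefore cliques of size one or two. The two preceding proofs do not require distinct vertices to have distinct patterns, so they apply to (8). ∎

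*Proof of Theorem 2.5(a).* For positive arrays let $\mathrm{KL}(x\|y)=\sum\{x\log(x/y)-x+y\}$. Let $q$ and $q'$ solve (8), where $q$ has gain $\gamma<1$ and maximal odds $\bar o_e$. The chain rule and the log-sum inequality give
$$\mathrm{KL}(q_e\|q_e')=\sum_co_e(c)P_e(c)\,\mathrm{KL}\{P_e(\cdot\mid c)\|P_e'(\cdot\mid c)\}\le\bar o_e\,\mathrm{KL}(P_e\|P_e')\le\bar o_e\sum_{e'}A_{ee'}\mathrm{KL}(q_{e'}\|q'_{e'}).$$
The source contributes nothing because both solutions have the same $m$. Iterating this inequality and using $\gamma<1$ shows that all the divergences vanish. ∎

## Appendix C. Proof of Theorems 2.3(b), 2.4(b) and 2.5(b)

**Proof sketch.** Near odds at which (3) becomes singular, the derivative of $Q$ is almost of rank one, with factors built from the right and left Perron vectors. Outside the stated classes, these factors can be made to disagree around a closed chain (Lemma E.3). This gives a negative determinant (Lemma E.4), which can be realized on a table (Lemma E.5). We then write down two solutions of a limiting system and perturb them. The limiting system has the form of the central-path equations of a linear complementarity problem, where the role of principal minors is familiar (Kojima et al., 1991).

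*Notation.* Write the given component as $S=\{1,\dots,n\}$, where $n\ge3$, and call its members *colours*. Let $T$ be the corresponding component of nodes, and $T_r$ the nodes of $T$ with pattern $r$. The matrix $A_T$ is irreducible, and no edge joins two nodes of the same $T_r$.

A vector $o\in(0,\infty)^T$ is *critical* if $\rho\{\operatorname{diag}(o)A_T\}=1$, and *subcritical* if this radius is below one. To a critical vector we attach positive right and left Perron vectors $v$ and $u$, and put $w_e=u_ev_e$. A subscript $r$ denotes restriction to $T_r$, and $\bar v_r,\bar w_r$ denote sums over $T_r$. The *signature* of $o$ in colour $r$ is $(o_r,\,v_r/\bar v_r,\,w_r/\bar w_r)$. In the pooled model this is just $o_r$.

A *configuration* consists of a finite set $\mathcal J$, a critical vector $o^j$ for each $j\in\mathcal J$, and a partition of $\mathcal J$ into *classes* for each colour. Members of a class of colour $r$ must have the same signature in that colour. No two elements may share their class in every colour. For a class $c$ of colour $r$, define
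$$V_{cj}=\bar v_r^{\,j}\,\mathsf 1_{j\in c},\qquad W_{cj}=\bar w_r^{\,j}\,\mathsf 1_{j\in c}.$$

*Proof.* **Step 1: the configuration.** By Lemmas E.3 and E.4, there is a critical $o^*$ with the following property. For every $\delta>0$ there are a configuration with all $o^j\le(1+\delta)o^*$, and numbers $g_c>0$, such that
$$\det\{W^\intercal\operatorname{diag}(g)V\}<0.\tag{11}$$
By irreducibility, setting the $T_r$-coordinates of $o^*$ to zero lowers the spectral radius below one. Take $\delta$ so small that the same holds for $(1+\delta)o^*$, for every $r$.

**Step 2: the table and the odds.** By separation, choose a variable $X_r$ that $r$ misses and all other colours observe. Make the remaining variables constant. The cells of colour $r$ are then the *lines* in direction $r$ of an $n$-dimensional grid.

Lemma E.5 gives a grid $\prod_r\mathcal X_r$, a probability $\nu$ on it, and a surjection $j:\operatorname{supp}\nu\to\mathcal J$. Add one new level $\circ$ to each variable. Call a line *main* if none of its fixed coordinates is $\circ$, and *auxiliary* otherwise. Call it *active* if it has positive $\nu$-mass. Given an active line, $j$ is uniform on a class, which we call the label of the line.

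Let $U$ be the set of nodes outside $T$ from which $T$ can be reached. Give them constant odds below $1/\|A\|_2$. Then $q_e/m$ is constant on the grid for $e\in U$, so $T$ receives a constant input $b\ge0$, $b\neq0$. At a point with subcritical odds $o$ on $T$, we have $q_e=mQ_e(o)$, where
$$Q(o)=\{I-\operatorname{diag}(o)A_T\}^{-1}\operatorname{diag}(o)b,\qquad H(o):=\frac{\partial Q}{\partial\log o}=\{I-\operatorname{diag}(o)A_T\}^{-1}\operatorname{diag}(Q(o)).$$
Let $\eta=(\eta_{e,\ell})$ collect the log odds of the nodes $e\in T_r$ on the lines $\ell$ in direction $r$. The margins in (8) are
$$\mathcal F_m(\eta)_{e,\ell}=\sum_{x\in\ell,\ m(x)>0}m(x)\,Q_e(o(x)).$$

Define $\eta^*$ by giving each active line the odds $o_r^j$ common to its label, and every other line the odds $\epsilon$. A point $x\in\operatorname{supp}\nu$ then has the critical odds $o^{j(x)}$. By Lemma E.5(ii), every other point lies on an inactive line. By Step 1, it is subcritical when $\epsilon$ is small. We also take $\epsilon<\min\{1/\|A\|_2,\min_eo^*_e\}$.

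**Step 3: a background mass.** Each main line $\ell$ contains exactly one point with a coordinate $\circ$, its *pin*, and the pin lies on no other main line. Let $m_0$ put mass $d_\ell>0$ on this pin, mass $t$ on each point with at least two coordinates $\circ$, and no mass elsewhere.

The Jacobian of $\mathcal F_{m_0}$ at $\eta^*$ has the form $B=B_1+tB_2$. Points of mass $t$ lie only on auxiliary lines, and every auxiliary line contains one. Hence $B_2$ vanishes outside the auxiliary block, and it is invertible on that block by Lemma E.2.

The main block of $B_1$ is block diagonal, with blocks $d_\ell H_\ell$. For $\ell$ in direction $r$, we have $H_\ell=G_\ell\operatorname{diag}(Q_r)$, where $G_\ell$ is the $T_r\times T_r$ block of $\{I-\operatorname{diag}(o)A_T\}^{-1}$, all evaluated at the pin. As $\epsilon\to0$, the odds outside $T_r$ at the pin tend to zero. There are no edges within $T_r$, so $G_\ell\to I$. Fix $\epsilon$ so small that every $H_\ell$ is invertible and, on each active line,
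$$k_\ell=(w_r/\bar w_r)^\intercal\operatorname{diag}(Q_r)^{-1}G_\ell^{-1}(v_r/\bar v_r)>0,$$
where the signature is that of the label. By the Schur complement formula, $B$ is invertible for large $t$, and the main block of $B^{-1}$ tends to $\operatorname{diag}_\ell\{(d_\ell H_\ell)^{-1}\}$.

**Step 4: a negative eigenvalue.** For $x\in\operatorname{supp}\nu$, let $\mathbf v_x$ have entry $v_e^{j(x)}\mathsf 1_{x\in\ell}$ at $(e,\ell)$, and define $\mathbf w_x$ in the same way. Put $M_{xx'}=\mathbf w_x^\intercal B^{-1}\mathbf v_{x'}$. As $t\to\infty$, this matrix tends to
$$M^\infty_{xx'}=\sum_{\ell\ni x,x'}\frac{k_\ell}{d_\ell}\,\bar w_r^{\,j(x)}\,\bar v_r^{\,j(x')},$$
where $r$ is the direction of $\ell$. For an active line with label $c$, choose $d_\ell=k_\ell\,\nu(\ell)/(|c|g_c)$. For the other main lines, choose $d_\ell=1$. By Lemma E.5(i), every function $\varphi$ on $\mathcal J$ satisfies
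$$M^\infty\operatorname{diag}(\nu)(\varphi\circ j)=\{W^\intercal\operatorname{diag}(g)V\varphi\}\circ j.$$
By (11), $M^\infty\operatorname{diag}(\nu)$ has a negative real eigenvalue.

A real matrix $Y$ with a negative eigenvalue has a negative principal minor, since otherwise $\det(I+sY)\ge1$ for all $s>0$. So $M^\infty$ has a negative principal minor, and so does $M$ for a large $t$, which we now fix. Let $\mathcal I$ index this minor. The vectors $\mathbf w_x$, $x\in\mathcal I$, are linearly independent, and
$$M_{\mathcal I}\phi=-\lambda\phi\quad\text{for some }\lambda>0,\ \phi\ne0.$$
Both facts survive if we replace $\mathcal I$ by the support of $\phi$. We may thus assume that $\phi$ has no zero entry. Let $\mathbf V$ and $\mathbf W$ have columns $\mathbf v_x$ and $\mathbf w_x$, $x\in\mathcal I$.

**Step 5: two solutions.** At a critical $o$, the adjugate of $I-\operatorname{diag}(o)A_T$ is $\kappa'vu^\intercal$ with $\kappa'\ne0$. By Jacobi's formula, $\det\{I-\operatorname{diag}(oe^{\tau h})A_T\}$ has derivative $-\kappa'w^\intercal h$ at $\tau=0$. Hence, for $h$ with negative entries, $\tau Q(oe^{\tau h})$ extends analytically in $(\tau,h)$ to $\tau=0$, with value
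$$\frac{\kappa\,v}{-w^\intercal h},\qquad\kappa=u^\intercal\operatorname{diag}(o)b>0.\tag{12}$$

Let $\kappa_x$ be this constant at $x$. For numbers $\mu_x>0$ to be chosen, obtain $m_\tau$ from $m_0$ by adding $\tau^2\mu_x/\kappa_x$ at each $x\in\mathcal I$, and then $\tau^3$ at every point. Now let $h=(h_{e,\ell})$ have negative entries. For $\tau>0$, the mass $m_\tau$ is positive and $\eta^*+\tau h$ is subcritical at every point. By (12),
$$\Psi(\tau,h)=\tau^{-1}\{\mathcal F_{m_\tau}(\eta^*+\tau h)-\mathcal F_{m_0}(\eta^*)\}$$
extends analytically to $\tau=0$. With products and ratios of vectors taken entrywise,
$$\Psi(0,h)=Bh+\mathbf V\{\mu/y(h)\},\qquad y(h)=-\mathbf W^\intercal h>0.$$

Take $h^0$ near $-\mathbf 1$, and scale $\phi$ so that $h^\pm=h^0\mp B^{-1}\mathbf V\phi$ have negative entries. With $y^0=y(h^0)$, we have $y^\pm:=y(h^\pm)=y^0\mp\lambda\phi$. Choose $\mu=y^+y^-/\lambda$. Then $\mu/y^\pm=y^0/\lambda\pm\phi$, and so
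$$\Psi(0,h^+)=\Psi(0,h^-)=Bh^0+\mathbf Vy^0/\lambda.$$

The Jacobian determinant of $\Psi(0,\cdot)$ at $h^\pm$ is
$$\det B\cdot\det\big[I+\operatorname{diag}\{y^\mp/(\lambda y^\pm)\}M_{\mathcal I}\big].$$
The columns of $\mathbf W$ are independent, so $y^0$ ranges over an open set as $h^0$ varies. Because $\phi_x\ne0$, each ratio $y_x^\mp/y_x^\pm$ has nonzero derivative in $y^0_x$. The polynomial $z\mapsto\det\{I+\operatorname{diag}(z)M_{\mathcal I}\}$ is not identically zero. We can therefore choose $h^0$ so that both determinants are nonzero.

The implicit function theorem gives $h^\pm(\tau)\to h^\pm$ at which $\Psi(\tau,\cdot)$ takes the same value. For small $\tau>0$, these define two solutions $q^\pm$ of (8) on $U\cup T$ with the same positive data. Their Jacobians are nonsingular, because they are block triangular and Lemma E.2 applies to the $U$-block. At $x\in\mathcal I$,
$$\sum_{e\in T}q_e^\pm(x)=\tau\,(y_x^0/\lambda\pm\phi_x)\sum_{e\in T}v_e^{j(x)}+o(\tau).$$
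Fix a small $\tau$. The two tables $\sum_{e\in U\cup T}q_e^\pm$ are then at some $\ell_1$-distance $\Delta>0$.

**Step 6: the remaining nodes.** Extend $q^+$ by giving the remaining nodes constant odds below $1/\|A\|_2$, so small that their total mass is less than $\Delta/2$. This defines positive data $(m,f)$ for all nodes.

For all nearby data, both solutions on $U\cup T$ persist by the implicit function theorem, and both extend by Appendix A. The remaining nodes have too little mass to cancel the difference. The two tables $m+\sum_eq_e$, which are the laws of $L$ after normalization, are therefore different. This proves Theorem 2.3(b).

In model (2), put $f_r=\sum_{r(e)=r}f_e$, fix $C^{s,r}=f_{(s\to r)}/f_r$, and let $(m,f_r)$ vary. This proves Theorem 2.4(b).

Finally, $q^+$ has odds at most $(1+\delta)o^*$ on $T$, and odds below $1/\|A\|_2$ elsewhere. By block triangularity its gain is at most $1+\delta$. This proves Theorem 2.5(b). ∎

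## Appendix D. Proofs of Theorems 4.1 and 4.3

**Proof sketch.** Inequality (6) makes (7) a coercive linear equation and gives the rate of $\hat a$. The rest follows the tangent-space method (Newey, 1990) and the usual sieve analysis of balancing weights (Chan, Yam and Zhang, 2016; Dong, Wong and Chan, 2025). We treat one entry $\psi$ of $\psi_{\theta_0}$ at a time.

*Proof of Theorem 4.1.* Let $\mathcal H$ be the Hilbert space of vectors $g=(g^r(L^{[r]}))$ with square-integrable entries. The bilinear form $\mathcal B(k,g)=\mathbb E(\mathsf 1_{R=1_d}k^\intercal Jg)$ is bounded. By (6) and Assumption 2.1, $\mathcal B(\Lambda g,g)\ge c'\|g\|_{\mathcal H}^2$ for some $c'>0$. Equation (7) says that
$$\mathcal B(\zeta,g)=\mathbb E(\mathsf 1_{R=1_d}\,\psi\,\mathbf 1^\intercal Jg)\quad\text{for all }g\in\mathcal H.\tag{13}$$
The Lax–Milgram theorem gives a unique solution.

For bounded $g_0(l)$ and bounded $g\in\mathcal H$, consider the full laws proportional to $e^{tg_0(l)}Q^r\{a(l)+tg(l)\}P_1(dl)$, with $Q^{1_d}=1$. They belong to the model for small $t$. Their score at $t=0$ is
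$$s=g_0+\sum_r\mathsf 1_{R=r}(Jg)_r/Q^r-\text{constant}.$$
We have $\mathbb E(F\mid L)=\psi$. Together with (13), this gives $\mathbb E(Fs)=\mathbb E(\psi s)$. Hence $-D_{\theta_0}^{-1}F$ is a gradient of $\theta_0$ along these submodels.

Suppose that a mean-zero square-integrable function $k^R(L^{[R]})$ is orthogonal to all these scores. Varying $g$ gives $\mathcal B(k,\cdot)=0$, so $k^r=0$ for $r\ne1_d$. Varying $g_0$ then gives $k^{1_d}=0$. The observed-data scores are therefore dense among the mean-zero functions, and the gradient is the efficient influence function. ∎

*Proof of Theorem 4.3.* Let $a_K$ and $\zeta_K$ be the approximations in Assumption 4.2B, and let $\alpha_K$ be the coefficient vector of $a_K$. Put $\delta_N=(K/N)^{1/2}+\|a_K-a\|_\infty$. Then $\delta_N=o(N^{-1/4})$ and $K^{1/2}\delta_N\to0$.

The matrix $\mathbb P_N(\mathsf 1_{R=1_d}\Phi^r\Phi^{r\intercal})$ has mean squared Frobenius error $O(K^2/N)$. Its eigenvalues are thus bounded away from $0$ and $\infty$ with probability tending to one.

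Let $\Gamma(\alpha)$ be the stacked left side of (5). With the true $Q^r$ in place of the fitted one, it has mean zero and second moment $O(K/N)$. The eigenvalue bound then gives $\|\Gamma(\alpha_K)\|=O_p(\delta_N)$. For fixed $C$ and large $N$, the fitted links on the ball $\|\alpha-\alpha_K\|\le C\delta_N$ lie in a fixed compact convex subset of $\Omega$. With $\Lambda$ acting blockwise, (6) yields, with probability tending to one,
$$(\alpha-\alpha_K)^\intercal\Lambda\Gamma(\alpha)\ge c_1\|\alpha-\alpha_K\|^2-c_2\|\alpha-\alpha_K\|\,\|\Gamma(\alpha_K)\|,$$
where $c_1,c_2>0$ do not depend on $C$. For large $C$, the right side is positive on the boundary of the ball with probability arbitrarily close to one. Brouwer's theorem then gives a root inside. Hence
$$\|\hat\alpha-\alpha_K\|=O_p(\delta_N),\qquad\|\hat a-a\|_\infty=o_p(1),\qquad\mathbb P_N(\mathsf 1_{R=1_d}\|\hat a-a\|^2)=O_p(\delta_N^2).$$

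Write $\hat Q^r=Q^r(\hat a)$. Since $\zeta_K^r$ is balanced exactly,
$$\mathbb P_N(\mathsf 1_{R=1_d}\hat w\psi-F)=\sum_r\mathbb P_N\{\mathsf 1_{R=1_d}(\hat Q^r-Q^r)(\psi-\zeta^r)\}+\sum_r\mathbb P_N\{(\mathsf 1_{R=r}-\mathsf 1_{R=1_d}\hat Q^r)(\zeta^r_K-\zeta^r)\}.$$
In the second sum, replacing $\hat Q^r$ by $Q^r$ costs $O_p(\delta_N\|\zeta_K-\zeta\|_\infty)=o_p(N^{-1/2})$. What remains has mean zero and variance $o(1/N)$.

By Taylor's theorem, the first sum equals $\sum_s\mathbb P_N\{\xi^s(\hat a^s-a^s)\}+O_p(\delta_N^2)$, where $\xi^s=\mathsf 1_{R=1_d}\sum_r(\psi-\zeta^r)J_{rs}$. The variable $\xi^s$ is bounded, and $\mathbb E(\xi^s\mid L^{[s]})=0$ by (7). Therefore
$$\mathbb P_N\{\xi^s(\hat a^s-a^s)\}=(\hat\alpha^{[s]}-\alpha_K^{[s]})^\intercal\mathbb P_N(\xi^s\Phi^s)+\mathbb P_N\{\xi^s(a_K^s-a^s)\}=O_p(\delta_N^2)+o_p(N^{-1/2}).$$
We conclude that $\mathbb P_N(\mathsf 1_{R=1_d}\hat w\psi_{\theta_0})=\mathbb P_NF+o_p(N^{-1/2})$.

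The weights are uniformly consistent. By the uniform law of large numbers, the weighted averages of $\psi_\theta$ and $\dot\psi_\theta$ converge to their full-data means uniformly in $\theta$. Since $D_{\theta_0}$ is nonsingular and $\theta_0$ is the unique root, $\hat\theta_N$ exists with probability tending to one and is consistent. A mean-value expansion gives $\hat\theta_N-\theta_0=-D_{\theta_0}^{-1}\mathbb P_NF+o_p(N^{-1/2})$, and the central limit theorem completes the proof. ∎

## Appendix E. Related lemmas

**Lemma E.1.** Let $o>0$ and $b\ge0$, and suppose that every node can be reached from a node with $b_e>0$. The system $Q=\operatorname{diag}(o)(b+AQ)$ has a nonnegative solution if and only if $\rho\{\operatorname{diag}(o)A\}<1$. The solution is then unique and positive.

*Proof.* Put $Y=\operatorname{diag}(o)A$. Any nonnegative solution dominates $\sum_{k\ge0}Y^k\operatorname{diag}(o)b$, and every entry of this sum is positive by reachability. Multiply by a nonnegative left Perron vector $u$ of $Y$. We find that $u^\intercal\operatorname{diag}(o)b\sum_k\rho(Y)^k$ is positive and finite, so $\rho(Y)<1$. The converse follows from the Neumann series. ∎

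**Lemma E.2.** Suppose that a set $Z$ of nodes receives a constant input as in Lemma E.1, and has all odds equal to $\epsilon<1/\|A\|_2$ at the points where $m>0$. Then the Jacobian of its margins with respect to its log odds is invertible on the cells of positive $m$-mass.

*Proof.* The vector $Q$ is constant and positive where $m>0$. Let $h$ be in the kernel. Let $g(l)$ have entries $Q_eh_{e,c}$, where $c$ is the cell of $e$ containing $l$. Multiply equation $(e,c)$ by $Q_eh_{e,c}$ and sum, to obtain
$$\sum_lm(l)\,g(l)^\intercal(I-\epsilon A_Z)^{-1}g(l)=0.$$
Since $\|\epsilon A_Z\|_2<1$, the quadratic form is positive definite. Thus $g(l)=0$ wherever $m(l)>0$. ∎

The remaining lemmas use the notation of Appendix C. A *chain* is a sequence of critical vectors $o^1,\dots,o^k,o^{k+1}=o^1$ and colours $r_1,\dots,r_k$, such that $o^i$ and $o^{i+1}$ have the same signature in colour $r_i$. We use the same Perron vectors for $o^{k+1}$ as for $o^1$, and put
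$$\omega_v=\prod_{i=1}^k\frac{\bar v_{r_i}^{\,i+1}}{\bar v_{r_i}^{\,i}},\qquad\omega_w=\prod_{i=1}^k\frac{\bar w_{r_i}^{\,i+1}}{\bar w_{r_i}^{\,i}}.$$

**Lemma E.3.** Under the hypothesis of Theorem 2.3(b) or 2.4(b), there is a critical $o^*$ every neighbourhood of which contains a chain with $\omega_v\ne\omega_w$.

*Proof. Pooled model.* Let $\mathsf{Ch}(r)$ be the set of children of $r$ in $S$. For $y\in(0,\infty)^n$, put
$$u_r(y)=\sum_{s\in\mathsf{Ch}(r)}y_s,\qquad o_r(y)=y_r/u_r(y).$$
Then $u^\intercal\operatorname{diag}(o)A_T=u^\intercal$, so $o(y)$ is critical with left Perron vector $u(y)$. Both $o_r$ and $u_r$ are unchanged when $y$ moves along
$$N_r=\Big\{h\in\mathbb R^n:\ h_r=0,\ \sum_{s\in\mathsf{Ch}(r)}h_s=0\Big\}.$$

We claim that $N_1+\dots+N_n=\mathbb R^n$. Otherwise some nonzero vector is, for every $r$, a linear combination of the indicators of $\{r\}$ and $\mathsf{Ch}(r)$. Let $Z$ be its support. For each $r$, the set $Z\setminus\{r\}$ is either empty or equal to $\mathsf{Ch}(r)$.

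- If $|Z|\ge2$, then $\mathsf{Ch}(r)=Z\setminus\{r\}$ for all $r$. Every vertex has a parent in $S$, so $Z=S$ and $S$ is a clique.
- If $Z=\{z\}$, then $z$ is the only child of every other vertex. Each of those vertices must have $z$ as its parent, so $S$ is a star.

Both cases are excluded, which proves the claim.

Write $\mathbf 1=\sum_ih^i$ with $h^i\in N_i$. For small $\sigma>0$, let $y^1=\mathbf 1$ and $y^{i+1}=y^i+\sigma h^i$. Then $y^{n+1}=(1+\sigma)y^1$, so $o(y^{n+1})=o(y^1)$. The vectors $o(y^i)$, with $r_i=i$, form a chain near $o^*=o(\mathbf 1)$. Since $\bar w_r/\bar v_r=u_r$,
$$\omega_w/\omega_v=u_n(y^1)/u_n(y^{n+1})=1/(1+\sigma).$$

*Mixture model.* If every colour has exactly one parent in $S$, then $S$ is a directed cycle of length at least three. The graph $T$ is then a copy of $S$, and the pooled construction applies.

Otherwise some colour $z$ has two parents in $S$. Let $\Pi$ be a stochastic matrix on $S$ with $\Pi_{rs}>0$ exactly when $s\to r$, and let $\pi$ be its stationary law. The vector $o_{(s\to r)}=\Pi_{rs}$ is critical, with $v_{(s\to r)}=\Pi_{rs}$ and $u_{(s\to r)}=\pi_r$. Thus $\bar v_r=1$ and $\bar w_r=\pi_r$, and the signature in colour $r$ depends only on row $r$ of $\Pi$.

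Change row $z$ slightly to obtain another such matrix $\Pi'\ne\Pi$, with stationary law $\pi'$. Suppose that a multiple $\tilde\pi$ of $\pi'$ agreed with $\pi$ off $z$. Stationarity would give $\tilde\pi_z\Pi'_{zs}=\pi_z\Pi_{zs}$ for all $s\ne z$. Both rows sum to one, so $\Pi'=\Pi$, a contradiction. Hence $\pi'_r/\pi_r\ne\pi'_s/\pi_s$ for some $r,s\ne z$. The chain $(\Pi,\Pi')$ with colours $(r,s)$ has $\omega_v=1\ne\omega_w$. ∎

**Lemma E.4.** Let $n\ge3$. From the vectors of a chain with $\omega_v\ne\omega_w$, one can build a configuration and numbers $g_c>0$ that satisfy (11).

*Proof.* We build a collection $I$ of classes, called *registers*, each with a colour and a signature. Start with one register of colour $r_1$ that has the signature of $o^1$.

A *gate of type $i$* is a new element of $\mathcal J$ with vector $o^i$. It is placed in one or two existing registers and in one new register. These must have distinct colours and carry the signatures of $o^i$. In each remaining colour, the element forms a singleton class outside $I$.

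Let $x$ stand for either $v$ or $w$. Give the first register the value $1$. The *content* of a register of colour $r$, read at type $i$, is its value times $\bar x_r^{\,i}$. Define the value of each new register by requiring the contents at its gate to sum to zero. A gate thus turns a content $z$ into $-z$, or two contents $z,z'$ into $-z-z'$.

With three colours available, there are walks of both parities between any two colours. Gates of a fixed type can therefore copy a content into any colour with either sign. They can also add contents, and so they can produce any nonzero integer multiple. The same gates do this for $x=v$ and $x=w$.

Read at type 1, the first register has content $z_0=\bar x_{r_1}^{\,1}>0$. Reading it at type 2 multiplies this by $\bar x^{\,2}_{r_1}/\bar x^{\,1}_{r_1}$. Copy it into colour $r_2$ with gates of type 2, read it at type 3, and continue around the chain. We return to type 1 with content $\omega_xz_0$.

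Choose positive integers with $n_2/n_1$ strictly between $\omega_v$ and $\omega_w$. Using gates of type 1, produce registers of two different colours with contents $n_1\omega_xz_0$ and $-n_2z_0$. Add a final element with vector $o^1$ to these two registers, with singleton classes in the other colours. Each element has a class that contains no earlier element, so this is a configuration. Also $|I|=|\mathcal J|$.

Let $V_I$ and $W_I$ consist of the rows indexed by $I$. Order the elements and the registers by creation, but put the first register last. In $V_I^\intercal$ and in $W_I^\intercal$, the block formed by the gates and their new registers is triangular with positive diagonal. Its Schur complement is the sum of the contents at the final element, namely $z_0(n_1\omega_x-n_2)$. This has opposite signs for $x=v$ and $x=w$, so $\det(W_I^\intercal V_I)<0$. Take $g_c=1$ on $I$ and $g_c$ small elsewhere. ∎

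The last lemma removes unwanted points of a grid by attaching extra labels to its levels. This adapts the idea behind the conformal covers of Hodkinson and Otto (2003). We also need to preserve conditional distributions along lines.

**Lemma E.5.** Let $n\ge3$. For every configuration there are a finite grid $\prod_{r=1}^n\mathcal X_r$, a probability $\nu$ on it, and a surjection $j:\operatorname{supp}\nu\to\mathcal J$ with two properties.

(i) Conditionally on a line of positive mass in direction $r$, $j$ is uniform on a class of colour $r$.

(ii) If all $n$ lines through a point have positive mass, then so does the point.

*Proof.* Number the classes of each colour by distinct elements of $\mathbb Z_k$, for a large $k$. Let $y_r=(y_{r,s})_{s\ne r}\in\mathbb Z_k^{n-1}$, and put $c_s(y)=\sum_{r\ne s}y_{r,s}$. Call $y=(y_1,\dots,y_n)$ *good* if $(c_1(y),\dots,c_n(y))$ is the list of classes of an element $j(y)\in\mathcal J$. Let $\mathcal Z$ be the set of points that are not good, and let $Y$ be uniform on the good points.

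When $y_r$ varies and the other coordinates $y_{-r}$ are fixed, $c_r$ is fixed and $(c_s)_{s\ne r}$ takes each value exactly once. Hence $j(Y)$ given $Y_{-r}$ is uniform on the class $c_r(Y)$. Every element of $\mathcal J$ occurs.

Now enlarge the levels to $x_r=(y_r,\chi_r)$, where $\chi_r:\mathcal Z\to\mathbb Z_{n-1}$. Call the line through $x$ in direction $r$ *open* if
$$\sum_{s\ne r}\chi_s(z)=1\quad\text{for every }z\in\mathcal Z\text{ with }z_{-r}=y_{-r}.\tag{14}$$
If $y\in\mathcal Z$, then the $n$ lines through $x$ cannot all be open. Indeed, adding their equations for $z=y$ would give $0=n=1$ in $\mathbb Z_{n-1}$.

If $y$ is good, each $z\in\mathcal Z$ lies on at most one line through $y$, and so imposes at most one equation. Given $Y$, draw $\chi$ uniformly subject to all $n$ lines being open. Let $\nu$ be the law of the resulting point, and put $j(x)=j(y)$.

An equation (14) for a direction other than $r$ contains $\chi_r(z)$, so it leaves $\chi_{-r}(z)$ uniform. The law of $\chi_{-r}$ given $Y$ therefore depends only on $Y_{-r}$, which proves (i).

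A line of positive mass is open. If all $n$ lines through $x$ are open, then $y$ is good and $\chi$ satisfies all its equations, so $\nu(x)>0$. This proves (ii). ∎
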